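# The Sharp Threshold for Gaussian Graphical Model Selection with Growing Degree and Arbitrary Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery of the conditional independence graph of a $p$-variate Gaussian distribution from $n$ observations. The graph has maximum degree $d$ and at most $s$ edges, and every edge has absolute partial correlation at least $\kappa$. We show that whenever $d\log(ep/d)=o(n)$, the minimax probability of error drops from one to zero at
$$\kappa^*=\frac{2\sqrt{\log p}+\sqrt{2\log s}}{\sqrt n}.$$
Nothing is assumed about the spectrum of the covariance matrix. The result covers degrees far above $\sqrt{n/\log p}$, where partial correlations cannot in general be estimated to accuracy $\kappa^*$. The proof rests on an entropy comparison between the sample and an ideal Gaussian experiment. The same comparison removes the multiplicative factor $d$ from the best known sample bound for learning Gaussian directed acyclic graphs without condition number assumptions.

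## 1 Introduction

Much work in high-dimensional statistics has been devoted to estimating the zero pattern of a precision matrix. The guarantees fall into two groups. Those for neighborhood regression and penalized likelihood impose irrepresentability or eigenvalue conditions [Meinshausen and Bühlmann, 2006; Ravikumar et al., 2011; Ren et al., 2015]. Information-theoretic results involve only the dimension $p$, the maximum degree $d$ and the smallest absolute partial correlation $\kappa$ on an edge. We are concerned with the second group.

Wang et al. [2010] showed that order $\kappa^{-2}\log p$ observations are necessary, and Misra et al. [2020] that order $d\kappa^{-2}\log p$ are sufficient. Kelner et al. [2020] pointed out that it is unknown which bound is loose, and they matched the lower bound up to constants for attractive models. For general models, the gap of a factor $d$ is still recorded by Tirukkonda and Dasarathy [2026].

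In this paper we determine the limit of exact recovery, including its leading constant, throughout the range $d\log(ep/d)=o(n)$. Our contributions are the following.

(i) We prove that the threshold is $\kappa^*$. If $d=p^{\alpha+o(1)}$ and the number of edges is unrestricted, the critical sample size is
$$\big(2+\sqrt{2+2\alpha}+o(1)\big)^2\,\frac{\log p}{\kappa^2}.$$

(ii) We give a non-asymptotic bound for an arbitrary family of models of degree at most $d$. It compares the minimax error with the expected number of mistakes made by thresholding ideal Gaussian statistics.

(iii) We derive this bound from an inequality for the conditional entropy of a neighborhood. The inequality needs no lower bound on the edge strengths.

(iv) We apply the inequality to directed models with equal error variances, for which the bounds of Daskalakis et al. [2025] also differ by a factor $d$.

The threshold $\kappa^*$ is the one that would apply if all $\binom p2$ partial correlations were observed directly with $N(0,1/n)$ errors; compare Butucea et al. [2018]. Such observations are not available. Ren et al. [2015] proved that, even for a bounded spectrum, every estimator of a single entry has worst-case error of order at least $d\log p/n$ when $p\ge d^{\nu}$ for some $\nu>2$. This is much larger than $\kappa^*$ once $d\gg\sqrt{n/\log p}$. Our argument therefore treats each neighborhood as a whole.

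**Notation.** For a precision matrix $\Theta=(\theta_{ij})$ we write $\Sigma=\Theta^{-1}$ and $\|v\|_\Sigma^2=v^T\Sigma v$. The Euclidean and operator norms are both denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and the coordinate vectors by $e_j$. Logarithms are natural, $H$ is Shannon entropy, $h$ is the binary entropy function, and $x_+=\max(x,0)$. A vector is *sparse* if it has at most $2d+1$ non-zero entries.

## 2 The model and the method

We observe $n$ independent draws from $N_p(0,\Sigma)$ with $\Sigma\succ0$. The edge set, the neighborhoods and the edge strengths are
$$E(\Theta)=\{\{i,j\}:i\ne j,\ \theta_{ij}\neq0\},\qquad N_i=\{j\ne i:\theta_{ij}\ne0\},\qquad \kappa_{ij}=\frac{|\theta_{ij}|}{\sqrt{\theta_{ii}\theta_{jj}}}.$$
Let $\mathcal G(p,d,s,\kappa)$ consist of all $\Theta\succ0$ with $\max_i|N_i|\le d$, with $|E(\Theta)|\le s$, and with $\kappa_{ij}\ge\kappa$ on every edge. The minimax error over a family $\mathcal P$ is
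$$R_n(\mathcal P)=\inf_{\hat E}\ \sup_{\Theta\in\mathcal P}\ \mathbb P_\Theta\big(\hat E\ne E(\Theta)\big),$$
where estimators may be randomized.

Throughout, $1\le d<p$, and we set
$$D=d\log\frac{ep}{d},\qquad \eta=\Big(\frac{48(D+\log n)}{n}\Big)^{1/3},\qquad \rho=\frac{1+\eta}{1-\eta},\qquad \varepsilon_0=\frac{2}{(epn)^3}. \tag{1}$$
Note that $D\ge\max\{d,\log(ep)\}$. All our upper bounds assume $\eta\le1/20$.

### 2.1 The estimation procedure

We first describe a rule for a given finitely supported prior on $\mathcal P$, and then remove the prior.

**Localization by a pilot sample.** Let $X^{\rm pil}$ contain the first $m_0=\lceil\eta n\rceil$ observations. Call $\Theta$ *compatible* with the pilot sample if
$$(1-\eta)\|v\|_\Sigma\le m_0^{-1/2}\|X^{\rm pil}v\|\le(1+\eta)\|v\|_\Sigma\quad\text{for all sparse }v.$$
Any two compatible matrices $\Theta,\Theta'$ satisfy
$$\|v\|_{\Sigma}\le\rho\|v\|_{\Sigma'}\quad\text{for all sparse }v. \tag{2}$$
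We call a family *localized* if (2) holds for every ordered pair of its members.

**Selecting the edge set.** Condition the prior on the pilot sample and on the event that $\Theta$ is compatible. Update it with the remaining $m=n-m_0$ observations, and return an edge set of largest posterior probability. If no matrix in the support is compatible, return the empty graph.

**Removing the prior.** Our error bound for this rule is the same for every prior. The minimax theorem (Lemma 7) then provides one estimator that obeys the bound uniformly over $\mathcal P$. This is an existence statement, and we make no claim of computational efficiency.

## 3 Theoretical results

We state the main result for sequences of problems in which $n,d,s,\kappa$ depend on $p$. We use two assumptions.

**(A0)** $p\to\infty$, $1\le d<p$ and $1\le s\le pd/2$.

**(A1)** $d\log(ep/d)=o(n)$.

**Theorem 1.** *Assume (A0) and (A1), fix $\gamma\in(0,1)$, and let $\kappa^*=(2\sqrt{\log p}+\sqrt{2\log s})/\sqrt n$.*

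*(a) If $\kappa\ge(1+\gamma)\kappa^*$, then $R_n(\mathcal G(p,d,s,\kappa))\to0$.*

*(b) If $\kappa\le(1-\gamma)\kappa^*$, then $R_n(\mathcal G(p,d,s,\kappa))\to1$. This remains true for the subfamily whose eigenvalues lie in $[1/2,3/2]$.*

Thus ill-conditioning has no first-order statistical cost for graph recovery. Part (a) follows from a non-asymptotic bound. For $t>0$ define
$$M_t(\Theta)=p^2e^{-t^2/2}+2\sum_{\{i,j\}\in E(\Theta)}\exp\Big\{-\tfrac12\big((1-13\eta)\sqrt n\,\kappa_{ij}-t\big)_+^2\Big\}.$$

**Theorem 2.** *Suppose $\eta\le1/20$. For every family $\mathcal P$ of $p\times p$ precision matrices of maximum degree at most $d$, and every $t>0$,*
$$R_n(\mathcal P)\le 3\log p\cdot\sup_{\Theta\in\mathcal P}M_t(\Theta)+\frac2p .$$

**Remark.** The value of $t$ used for Theorem 1(a) depends only on $p$ and $\gamma$. Applying Theorem 2 to a union of families therefore gives one estimator that attains the threshold for all $s$, without knowing $s$ or $\kappa$. Outside (A1), the choice $t=(1-13\eta)\sqrt n\,\kappa/2$ gives error $O(1/p)$ as soon as $n\ge C\{\kappa^{-2}\log p+d\log(ep/d)\}$, for an absolute constant $C$.

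Our main technical result says that the sample determines a neighborhood essentially as well as a direct Gaussian observation of the corresponding row of $\Theta$.

**Theorem 3 (Entropy comparison).** *Suppose $\eta\le1/20$, and let $m=n-\lceil\eta n\rceil$. Let $\Theta$ be drawn from a prior on a finite localized family of precision matrices, of common dimension at most $p$, in each of which node $i$ has at most $d$ neighbors. Fix a member $\Theta^0$ of the family. Given $\Theta$, let $X$ have $m$ independent $N(0,\Sigma)$ rows.*

*Then there is a random vector $Z=(Z_j)_{j\ne i}$ which, given $\Theta$, is Gaussian with unit variances and means*
$$\mathbb E[Z_j\mid\Theta]=c(\Theta)\sqrt n\,\frac{\theta_{ij}}{\sqrt{\theta^0_{ii}\theta^0_{jj}}},\qquad c(\Theta)\ge1-9\eta,$$
*such that*
$$H(N_i\mid X)\le H(N_i\mid Z)+2n\varepsilon_0 .$$

### 3.1 Discussion and relation to earlier work

Under a bounded spectrum, Ren et al. [2015] estimate all entries of $\Theta$ with error of order $\sqrt{\log p/n}+d\log p/n$, and obtain support recovery by thresholding. The second term is negligible for $d\ll\sqrt{n/\log p}$. Theorem 1 allows $d\ll n/\log p$ and any spectrum.

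For a single regression, best subset selection has sample bounds of optimal order in terms of the smallest eigenvalues of conditional covariance matrices [Wainwright, 2009; Gao and Aragam, 2025]. These analyses use that omitting $k$ relevant variables raises the residual variance in proportion to $k$. A lower bound on partial correlations does not give this property.

For example, let $B$ be a set of $d$ nodes not containing node $1$, and let $\kappa\le1/2$. Put $\theta_{11}=1$, $\theta_{1j}=\kappa$ for $j\in B$, and $\Theta_{BB}=(I+\mathbf 1\mathbf 1^T)/2$, with all other nodes isolated. Omitting all $d$ neighbors of node $1$ raises its residual variance from $1$ to less than $1/(1-2\kappa^2)$.

Some restriction like (A1) is needed. A second bound of Wang et al. [2010] shows that, for $\kappa\le1/2$ and an unrestricted number of edges, $n$ must be at least of order $d\log(p/d)/\log(2d)$. We do not determine the sharp constant when $n=O(d\log(ep/d))$.

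The proof of Theorem 3 uses several known ideas. Its derivative formula combines the calculations behind de Bruijn's identity [Stam, 1959] and Duncan's formula [Duncan, 1970]. Gradually exchanging one observation channel for a simpler one is the principle of the interpolation method in Bayesian inference [Barbier and Macris, 2019]. Writing the derivative through pairwise differences appears in Chatterjee's [2005] proof of the Sudakov–Fernique inequality. A related monotonicity of entropy under contractions is due to Aishwarya and Li [2025]. Our additional observation is that conditioning on the neighborhood keeps every vector in the derivative sparse, so that a comparison of quadratic forms on sparse vectors is enough.

### 3.2 An outline for Theorem 1

**Forgetting one column.** Add independent Gaussian noise of variance $u$ to column $i$ of the data. This divides column $i$ of the precision matrix by $1+u\theta_{ii}$, which leaves its support unchanged.

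**Compensating with an ideal channel.** As $u$ grows, we also observe that column in white noise, with an information matrix slightly smaller than $m\Sigma^0$.

**Comparing the two rates.** The rates at which information about $N_i$ is lost and gained are averages of two quadratic forms over the same vectors. Each vector is a difference of posterior means under two candidate neighborhoods, and so it is sparse. On sparse vectors, the sample form dominates the ideal one with high probability. Hence the exchange does not decrease the conditional entropy, up to a negligible term. This proves Theorem 3 (Appendix B).

**Thresholding and the converse.** Thresholding the ideal observations bounds their conditional entropy, which gives the upper bounds (Appendix C). Below the threshold, replacing one true edge by one false edge increases the likelihood with probability tending to one (Appendix D).

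### 3.3 Directed graphs with equal error variances

Consider the structural equations
$$X_v=\sum_{j\in{\rm pa}(v)}b_{vj}X_j+\epsilon_v$$
on a directed acyclic graph with $p$ nodes. The errors are independent $N(0,\sigma^2)$ with unknown $\sigma$. Suppose that $|{\rm pa}(v)|\le d$, that every edge has $|b_{vj}|\ge b$ for some $b\in(0,1]$, and that $1+\sum_vb_{vj}^2\le\tau$ for every $j$.

Daskalakis et al. [2025] show that order $(b^{-4}+\tau b^{-2})\log p$ observations are necessary, and that order $(b^{-4}+\tau b^{-2})\,d\log(p/d)$ are sufficient.

**Theorem 4.** *There is an absolute constant $C$ such that, given $d,b,\tau$, the directed graph can be recovered with error probability at most $3/p$ from*
$$C\big\{(b^{-4}+\tau b^{-2})\log p+d\log(ep/d)\big\}$$
*observations.*

Their lower bound is therefore tight whenever $d=O(b^{-4}+\tau b^{-2})$. The proof is in Appendix E.

## 4 Conclusions

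When $d\log(ep/d)=o(n)$, recovering a Gaussian graph has the same first-order threshold as selecting $s$ non-zero means among $\binom p2$ Gaussian observations of variance $1/n$. This holds at every condition number, and at degrees where no entrywise estimator attains that accuracy. The sharp constant for $n=O(d\log(ep/d))$ remains open, as does the construction of an explicit estimator attaining $\kappa^*$ over the whole range (A1).

## Appendix A: Preliminaries

Assume $\eta\le1/20$. Since $\eta n\ge1$, we have $m\ge(1-2\eta)n\ge\eta n$. We also use $\rho^{-1}\ge1-2\eta$ and $\rho^4\le2$.

**Lemma 5.** *Let $X$ have $r\ge\eta n$ independent $N(0,\Sigma)$ rows of dimension at most $p$. With probability at least $1-\varepsilon_0$,*
$$(1-\eta)\|v\|_\Sigma\le r^{-1/2}\|Xv\|\le(1+\eta)\|v\|_\Sigma\quad\text{for all sparse }v.$$

*Proof.* With probability at least $1-2e^{-x^2/2}$, all singular values of an $r\times k$ standard Gaussian matrix with $k\le r$ lie within $\sqrt k+x$ of $\sqrt r$ [Davidson and Szarek, 2001, Theorem II.13].

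Apply this after whitening each maximal support of a sparse vector. There are at most $e^{3D}$ such supports, each of size $k\le3D$. By (1), $r\eta^2\ge48(D+\log n)$, so $\sqrt k\le\eta\sqrt r/4$. With $x=\eta\sqrt r/2$, the total failure probability is at most
$$2e^{3D-r\eta^2/8}\le2e^{-3(D+\log n)}\le\varepsilon_0.\qquad\blacksquare$$

**Lemma 6.** *Let $\Theta,\Theta'$ belong to a localized family, and let node $j$ have at most $d$ neighbors in both. Then $\rho^{-2}\le\theta_{jj}/\theta'_{jj}\le\rho^2$.*

*Proof.* We have $1/\theta_{jj}=\min\{\|v\|^2_\Sigma:v_j=1\}$, and the minimizer $\Theta e_j/\theta_{jj}$ is sparse. Using it in the corresponding minimum for $\Theta'$ and applying (2) gives $1/\theta'_{jj}\le\rho^2/\theta_{jj}$. The other inequality follows by symmetry. $\blacksquare$

**Lemma 7.** *Consider a family of Lebesgue densities and a target taking values in a finite set. If the Bayes probability of error is at most $\delta$ for every finitely supported prior, then some randomized estimator has error probability at most $\delta$ under every member of the family.*

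*Proof.* A randomized estimator is a finite collection of non-negative functions in $L^\infty$ that sum to one. These collections form a convex, weak-$*$ compact set. The average error is affine and weak-$*$ continuous in the estimator. It is also affine on the convex set of finitely supported priors. By the minimax theorem of Fan [1953], the minimum over estimators and the supremum over priors can be interchanged. $\blacksquare$

We also use the fact that a posterior mode for a finite random variable $A$ has error probability at most $H(A\mid\text{data})$. Indeed, every probability vector $P$ satisfies
$$1-\max_aP_a\le-\log\max_aP_a\le H(P). \tag{3}$$

## Appendix B: Proof of Theorem 3

Let $\Theta^k$ be the support points of the prior, with masses $\pi_k>0$. Put
$$\omega=\theta^0_{ii},\qquad \nu=\frac{m(1-\eta)^2}{\rho^2},\qquad \vartheta_k(u)=\frac{\Theta^ke_i}{1+u\theta^k_{ii}}\quad(u\ge0).$$

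### B.1 The interpolating experiment

Let $X^u$ be obtained from $X$ by adding an independent $N(0,uI_m)$ vector to column $i$. Under $\Theta^k$, its rows have covariance $\Sigma^k+ue_ie_i^T$. By the Sherman–Morrison formula, column $i$ of the inverse of this matrix is $\vartheta_k(u)$.

Write $p_k(u,x)$ for the density of $X^u$, and let $\nabla$ and $\Delta$ act on column $i$ of the matrix $x$. Then
$$\partial_up_k=\tfrac12\Delta p_k,\qquad \nabla p_k=-p_k\,x\,\vartheta_k(u). \tag{4}$$

Let $B$ be an independent standard Brownian motion, of the same dimension as a row of $X$. Under $\Theta^k$ define
$$dY_u=g_k(u)\,du+dB_u,\qquad g_k(u)=\sqrt\nu\,(\Sigma^0)^{1/2}\vartheta_k(u),\qquad Y_0=0.$$
We study
$$\mathcal H(u)=H\big(N_i\mid X^u,Y_{[0,u]}\big),$$
which starts at $\mathcal H(0)=H(N_i\mid X)$.

Let $\mathbb E_*$ denote expectation when $Y$ is a standard Brownian motion. Relative to this law, $Y_{[0,u]}$ has density
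$$L_k(u)=\exp\Big(\int_0^u\langle g_k,dY\rangle-\frac12\int_0^u\|g_k\|^2\Big)$$
under $\Theta^k$. For each neighborhood $a$ of positive prior probability, define
$$f_a=\sum_{k:\,N_i(\Theta^k)=a}\pi_kp_kL_k,\qquad \bar\vartheta_a=\frac1{f_a}\sum_{k:\,N_i(\Theta^k)=a}\pi_kp_kL_k\,\vartheta_k,\qquad F=\sum_af_a .$$
The vector $\bar\vartheta_a$ is supported on $a\cup\{i\}$. **Every difference $\bar\vartheta_a-\bar\vartheta_b$ is therefore sparse.**

With $\psi(f)=\sum_af_a\log(F/f_a)$, we have
$$\mathcal H(u)=\mathbb E_*\int\psi(f)\,dx.$$

### B.2 The derivative of the entropy

**Lemma 8.** *The function $\mathcal H$ is locally absolutely continuous, and for almost every $u$,*
$$\mathcal H'(u)=\frac14\,\mathbb E_*\int\sum_{a,b}\frac{f_af_b}{F}\Big(\|x(\bar\vartheta_a-\bar\vartheta_b)\|^2-\nu\|\bar\vartheta_a-\bar\vartheta_b\|_{\Sigma^0}^2\Big)\,dx. \tag{5}$$

*Proof.* The partial derivatives of $\psi$ are
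$$\psi_a=\log(F/f_a),\qquad \psi_{ab}=\frac1F-\frac{\mathbf 1\{a=b\}}{f_a}.$$
For arbitrary vectors $y_a$, it follows that
$$-\sum_{a,b}\psi_{ab}f_af_b\langle y_a,y_b\rangle=\frac1{2F}\sum_{a,b}f_af_b\|y_a-y_b\|^2. \tag{6}$$

Put $\bar g_a=\sqrt\nu(\Sigma^0)^{1/2}\bar\vartheta_a$. By (4) and $dL_k=L_k\langle g_k,dY\rangle$,
$$df_a=\tfrac12\Delta f_a\,du+f_a\langle\bar g_a,dY\rangle,\qquad \nabla f_a=-f_a\,x\bar\vartheta_a .$$
For fixed $x$, Itô's formula shows that the drift of $\psi(f)$ is
$$\frac12\sum_a\psi_a\Delta f_a+\frac12\sum_{a,b}\psi_{ab}f_af_b\langle\bar g_a,\bar g_b\rangle .$$
Integration by parts in $x$ replaces the first sum by
$$-\frac12\sum_{a,b}\psi_{ab}f_af_b\langle x\bar\vartheta_a,x\bar\vartheta_b\rangle.$$
Applying (6) to both terms gives (5).

It remains to justify these operations. The vectors $\bar\vartheta_a$ are bounded, and $0\le f_a\psi_a\le F$. For fixed $x$, the stochastic integrand is thus bounded by a constant times $F$. This is square integrable on bounded time intervals, so the stochastic integral has mean zero.

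All drift terms, the vector field $\sum_a\psi_a\nabla f_a$, and its divergence are bounded by a constant times $F(1+\|x\|_F^2)$. Since $F$ is a finite combination of Gaussian densities and $\mathbb E_*L_k=1$, this bound is integrable. Hence both Fubini's theorem and the integration by parts apply. $\blacksquare$

### B.3 Monotonicity

Let $\mathcal X$ be the set of matrices $x$ such that $\|xv\|^2\ge\nu\|v\|^2_{\Sigma^0}$ for all sparse $v$. Since $\Sigma^k+ue_ie_i^T\succeq\Sigma^k$, Lemma 5 and (2) give, for every $u$,
$$\mathbb E_*\int_{\mathcal X^c}F\,dx=\sum_k\pi_k\,\mathbb P_{\Theta^k}(X^u\notin\mathcal X)\le\varepsilon_0 .$$

On $\mathcal X$, every summand in (5) is non-negative. On $\mathcal X^c$, we use (2), Lemma 6 and $\|\Theta^ke_i\|^2_{\Sigma^k}=\theta^k_{ii}$ to obtain
$$\|\vartheta_k(u)\|_{\Sigma^0}^2\le\frac{\rho^2\theta^k_{ii}}{(1+u\theta^k_{ii})^2}\le K(u):=\frac{\rho^4\omega}{(1+u\omega/\rho^2)^2}.$$
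Hence $\|\bar\vartheta_a-\bar\vartheta_b\|^2_{\Sigma^0}\le4K(u)$, and so $\mathcal H'(u)\ge-\nu\varepsilon_0K(u)$.

Now $\int_0^\infty K=\rho^6$ and $\nu\rho^6\le2n$. For every $T$, therefore,
$$H(N_i\mid X)\le\mathcal H(T)+2n\varepsilon_0\le H(N_i\mid Y_{[0,T]})+2n\varepsilon_0 .$$
As $T\to\infty$, the finitely many posterior probabilities converge by the martingale convergence theorem. We conclude that
$$H(N_i\mid X)\le H(N_i\mid Y)+2n\varepsilon_0 . \tag{7}$$

### B.4 The ideal statistics

Define
$$V=\sqrt\omega\,(\Sigma^0)^{-1/2}\int_0^\infty\frac{dY_u}{1+u\omega},\qquad Z_j=\frac{V_j}{\sqrt{\theta^0_{jj}}}.$$
Given $\Theta$, the vector $V$ is Gaussian with covariance $\Theta^0$, because $\omega\int_0^\infty(1+u\omega)^{-2}du=1$. Thus each $Z_j$ has unit variance. Its mean has the form stated in the theorem, with
$$c(\Theta)=\sqrt{\frac\nu n}\int_0^\infty\frac{\omega\,du}{(1+u\omega)(1+u\theta_{ii})}.$$
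The integral is at least $\omega/\max(\omega,\theta_{ii})\ge\rho^{-2}$. Consequently
$$c(\Theta)\ge\rho^{-3}(1-\eta)\sqrt{1-2\eta}\ge1-9\eta .$$
Since $Z$ is a function of $Y$, we have $H(N_i\mid Y)\le H(N_i\mid Z)$. Together with (7), this proves Theorem 3. $\blacksquare$

## Appendix C: Upper bounds for graph recovery

### C.1 Proof of Theorem 2

Fix a finitely supported prior on $\mathcal P$ and use the rule of Section 2.1. By Lemma 5, the true matrix is incompatible with probability at most $\varepsilon_0$.

Condition on the pilot sample and on compatibility. The resulting prior has a finite localized support. Given $\Theta$, the remaining sample $X$ still has independent $N(0,\Sigma)$ rows. Until the last step, all probabilities and entropies refer to this conditional model.

Apply Theorem 3 at node $i$. By Lemma 6 at nodes $i$ and $j$,
$$|\mathbb E[Z_j\mid\Theta]|\ge(1-9\eta)\rho^{-2}\sqrt n\,\kappa_{ij}\ge(1-13\eta)\sqrt n\,\kappa_{ij},$$
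and the mean is zero if $j\notin N_i$. Let
$$r_{ij}=\mathbb P\big(\mathbf 1\{|Z_j|>t\}\ne\mathbf 1\{j\in N_i\}\big).$$
A standard normal variable $g$ satisfies $\mathbb P(|g|>x)\le e^{-x^2/2}$ for $x\ge0$. Summing over ordered pairs, we obtain
$$\sum_{i\ne j}r_{ij}\le\mathbb E\,M_t(\Theta)\le\sup_{\Theta\in\mathcal P}M_t(\Theta).$$

Given $Z$, the neighborhood is determined by the error indicators. Hence $H(N_i\mid Z)\le\sum_jh(r_{ij})$. For every $a>0$ we have
$$h(x)\le x\log(e/x)\le x\log(1/a)+a.$$
Taking $a=p^{-3}$ gives
$$H(E(\Theta)\mid X)\le\sum_iH(N_i\mid X)\le3\log p\cdot\sup_{\mathcal P}M_t+\frac1p+2pn\varepsilon_0 .$$

By (3), this bounds the conditional error of the posterior mode. Removing the conditioning adds at most $\varepsilon_0$, and $(2pn+1)\varepsilon_0\le1/p$. The prior was arbitrary, so Lemma 7 completes the proof. $\blacksquare$

### C.2 Proof of Theorem 1(a)

Under (A0) and (A1) we have $\eta\to0$. Take $t=(2+\gamma/2)\sqrt{\log p}$. For large $p$ we have $(1-13\eta)(1+\gamma)\ge1+\gamma/2$, and therefore
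$$(1-13\eta)\sqrt n\,\kappa-t\ge\sqrt{2\log s}+\frac\gamma2\sqrt{\log p}.$$
It follows that $M_t(\Theta)\le p^{-\gamma}+2p^{-\gamma^2/8}$ throughout $\mathcal G(p,d,s,\kappa)$. Theorem 2 gives the claim. $\blacksquare$

## Appendix D: Proof of Theorem 1(b)

The family grows as $\kappa$ decreases, so we may take $\kappa=(1-\gamma)\kappa^*$. Put $\lambda=\sqrt{\log p/n}$. Then $\lambda\to0$ and $2\lambda\le\kappa^*\le4\lambda$.

**The prior.** Choose disjoint vertex sets $A,J$ of size $q=\lfloor p/2\rfloor$, and leave any remaining vertex isolated with unit variance. Set
$$d'=\max\{1,\lfloor d/\log^2p\rfloor\},\qquad s'=\min\{s,\lfloor qd'/4\rfloor\}.$$
For large $p$ we have $d'\le q$ and $s'\ge1$. Since $s\le pd/2$,
$$0\le\log s-\log s'=O(\log\log p). \tag{8}$$

Let $\xi\in\{-1,1\}^{A\times J}$, and let $E\subset A\times J$ have exactly $s'$ edges and maximum degree at most $d'$. Define
$$Q_{jk}=\kappa\,\xi_{jk}\mathbf 1\{(j,k)\in E\},\qquad \Theta=\begin{pmatrix}I&-Q\\-Q^T&I\end{pmatrix}.$$
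Call $(\xi,E)$ *admissible* if $\|Q\|\le1/2$. In that case $\Theta\in\mathcal G(p,d,s,\kappa)$, and its eigenvalues lie in $[1/2,3/2]$.

Draw an admissible pair uniformly, and reveal $\xi$ to the estimator. This can only reduce the Bayes error. Given $\xi$, a Bayes rule maximizes the likelihood over admissible edge sets. It suffices to show that the true set is not a maximizer, with probability tending to one.

**The true matrix is close to the identity.** For fixed $E$ and independent uniform signs, the matrix Rademacher inequality [Tropp, 2012, Theorem 1.5] gives
$$\mathbb P(\|Q\|\ge\kappa x)\le2q\,e^{-x^2/(2d')}.$$
If $d'\ge2$, take $x=2\sqrt{d'\log p}$, for which $\kappa x\le8\sqrt{d/n}$. If $d'=1$, then $\|Q\|=\kappa$. Thus, with probability at least $1-1/p$,
$$\|Q\|\le\zeta:=\max\{\kappa,\,8\sqrt{d/n}\},$$
and $\zeta\to0$. For large $p$ this event implies admissibility, so conditioning on admissibility only increases its probability.

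From now on fix a pair with $\|Q\|\le\zeta$. Then $\|\Sigma-I\|\le2\zeta$. All estimates below are uniform over such pairs.

**Exchanging two edges.** Let $E^+$ be the set of non-edges in $A\times J$ whose endpoints both have degree less than $d'$. At most $q/4$ vertices on either side have degree $d'$. Hence
$$|E^+|\ge9q^2/16-s'\ge q^2/4.$$
Replacing any $e\in E$ by any $f\in E^+$ gives an admissible pair, since the new norm is at most $\zeta+2\kappa\le1/2$.

Write the new precision matrix as $\Theta-\Gamma$, so that $\|\Gamma\|_F^2=4\kappa^2$. Let $X$ be the full data matrix, with columns $X_j$, and put
$$S=X^TX/n,\qquad G_{jk}=\xi_{jk}(S-\Sigma)_{jk}.$$
The log-likelihood ratio of the new model to the true one is
$$\frac n2\Big[{\rm tr}\big((S-\Sigma)\Gamma\big)+\log\det(I-\Sigma\Gamma)+{\rm tr}(\Sigma\Gamma)\Big]=n\kappa\big[G_f-G_e-(1+o(1))\kappa\big]. \tag{9}$$
Here we expanded $\log(1-x)+x$ at the eigenvalues of $\Sigma^{1/2}\Gamma\Sigma^{1/2}$. These tend to zero, and their squares sum to $(4+o(1))\kappa^2$.

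**The extreme fluctuations.** For $k\in J$ we have $X_k=X_AQ_{\cdot k}+V_k$, where the $V_k$ are independent $N(0,I_n)$ vectors, independent of $X_A$. Consequently
$$(S-\Sigma)_{jk}=\frac{\langle X_j,V_k\rangle}{n}+\big[(S_{AA}-\Sigma_{AA})Q_{\cdot k}\big]_j .$$
The last term is the centered sample covariance of two Gaussian variables, with standard deviations $O(1)$ and $O(\zeta)$. By Bernstein's inequality and a union bound, it is $O_P(\zeta\lambda)$ uniformly in $j,k$. The same argument gives $\max_{j,j'\in A}|S_{jj'}-\mathbf 1\{j=j'\}|=o_P(1)$.

Put $U_{jk}=\xi_{jk}\langle X_j,V_k\rangle/\|X_j\|$. Given $X_A$, these are jointly Gaussian standard normal variables, and their pairwise correlations are bounded in absolute value by some $r=o_P(1)$. Since $\max|U_{jk}|=O_P(\sqrt{\log p})$, we have, uniformly in $j,k$,
$$G_{jk}=U_{jk}/\sqrt n+o_P(\lambda).$$

By the inequality of Slepian [1962], the maximum of any $N$ of the $U_{jk}$ stochastically dominates $\sqrt{1-r}\,\max_{1\le l\le N}g_l+\sqrt r\,g_0$, where the $g_l$ are independent standard normals. For $1\le N\le p^2$, this is $\sqrt{2\log N}+o_P(\sqrt{\log p})$. The same holds for the variables $-U_{jk}$. Applying this to $E^+$ and to $E$, and using (8), we get
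$$\max_{f\in E^+}G_f+\max_{e\in E}(-G_e)\ge\kappa^*-o_P(\lambda).$$

Since $\kappa^*-\kappa\ge2\gamma\lambda$, some exchange makes (9) positive with probability tending to one. The Bayes error therefore tends to one, and so does the minimax error. $\blacksquare$

## Appendix E: Proof of Theorem 4

Split the observations into two halves, each of size $n$. For $C$ large we have $\eta\le1/20$. Call a set of nodes *ancestral* if it contains the parents of each of its members.

**Selecting parents.** Fix a set $A$ and a node $v\notin A$. Consider the laws of $X_{A\cup\{v\}}$ over all models in which $A$ is ancestral and ${\rm pa}(v)\subseteq A$. Their precision matrices satisfy
$$\theta_{vv}=\sigma^{-2},\qquad \theta_{vj}=-b_{vj}\theta_{vv},\qquad \theta_{jj}\le\tau\theta_{vv}\quad(j\in A).$$
In particular, $N_v={\rm pa}(v)$. For members $\Theta,\Theta^0$ of a localized subfamily, Lemma 6 at node $v$ gives
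$$\frac{|\theta_{vj}|}{\sqrt{\theta^0_{vv}\theta^0_{jj}}}\ge\frac{\rho^{-2}b}{\sqrt\tau}\qquad(j\in N_v).$$

The non-zero means in Theorem 3 are thus at least $(1-13\eta)\,b\sqrt{n/\tau}$ in absolute value. For $C$ large, thresholding at half this value makes each coordinate error at most $p^{-10}$. Since $h(x)\le2\sqrt x$, the argument of Appendix C.1, applied to the single node $v$, bounds every Bayes error by
$$2p^{-4}+(2n+1)\varepsilon_0\le2p^{-3}.$$

By Lemma 7 there is a selector $\hat P(v,A)\subseteq A$ of size at most $d$, based on the first half. Whenever $A$ is ancestral and contains ${\rm pa}(v)$, it equals ${\rm pa}(v)$ with probability at least $1-2p^{-3}$.

**Building the graph.** Start from $A=\emptyset$ and repeat the following steps until $A$ contains every node.

1. For each $v\notin A$, regress $X_v$ on the variables in $\hat P(v,A)$, using the second half. Let $\hat\sigma_v^2$ be the residual sum of squares divided by $n-|\hat P(v,A)|$.
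2. Add to $A$ every $v$ with $\hat\sigma^2_v\le(1+b^2/2)\min_{w\notin A}\hat\sigma_w^2$, and assign it the selected parents.

**Correctness.** Suppose that $A$ is ancestral and that $v\notin A$ has a parent outside $A$. Let $j$ be the last such parent in a topological order. No other parent of $v$ is a descendant of $j$, so the coefficient of $\epsilon_j$ in $X_v$ is $b_{vj}$. Both $\epsilon_j$ and $\epsilon_v$ are independent of the errors indexed by $A$, which determine $X_A$. Hence
$${\rm Var}(X_v\mid X_A)\ge(1+b^2)\sigma^2.$$

Consider the deterministic sequence $A_0=\emptyset$, $A_{l+1}=\{v:{\rm pa}(v)\subseteq A_l\}$. It involves at most $p^2$ pairs $(v,A_l)$ with $v\notin A_l$.

For each such pair, given the selector, $\hat\sigma_v^2$ equals ${\rm Var}(X_v\mid X_{\hat P(v,A_l)})$ times a normalized chi-square variable with at least $n-d$ degrees of freedom. For $C$ large, this factor lies in $[1-b^2/10,\,1+b^2/10]$ with probability at least $1-p^{-3}$. Outside an event of probability $3/p$, all these factors lie in that interval and all selectors with ${\rm pa}(v)\subseteq A_l$ are correct.

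In that case, nodes whose parents all lie in $A_l$ have $\hat\sigma_v^2/\sigma^2\in[1-b^2/10,\,1+b^2/10]$, and at least one such node exists. All other nodes outside $A_l$ have $\hat\sigma_v^2/\sigma^2\ge1+4b^2/5$. Step 2 accepts exactly the first group. By induction, the procedure follows the sequence $(A_l)$ and returns the true graph. $\blacksquare$
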